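# Sampling Nonsymmetric Determinantal Point Processes Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampling oracle for a nonsymmetric determinantal point process (NDPP) is built to be queried many times, and its answers overlap. We ask how many queries it can answer if no item may be returned twice and every answer must still have exactly the NDPP law. If $p_{\max}$ is the largest inclusion probability, then $1/p_{\max}$ is an obvious ceiling.

We show that the true threshold is set by Edmonds' matching polytope. Weight each pair of items by the squared entry of the skew-symmetric part of the marginal kernel. When $p_{\max}\le n^{-\Omega(1)}$, the item capacities and the odd-set inequalities for these weights are asymptotically the only obstructions. Below the threshold, the samples can be generated in polynomial time and are disjoint with high probability. In particular, every such NDPP has $(2/3-o(1))/p_{\max}$ disjoint exact samples, whatever its rank, spectrum or sample size. The constant $2/3$ is optimal.

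## 1 INTRODUCTION

Determinantal point processes (DPPs) model diverse subsets. Their nonsymmetric extension also models items that tend to appear together (Gartrell et al., 2019). Gillenwater et al. (2019), Han et al. (2022) and Song et al. (2024) design data structures that draw many samples from one kernel, and Song et al. formalize the task as a sampling oracle with procedures Init and Query.

These oracles sample with replacement. But an item in stock can go into only one bundle, and a second page of recommendations should not repeat the first. Deleting the returned items and sampling again changes the law of the later answers. We therefore ask:

*How many pairwise disjoint samples can an NDPP oracle return, if each one must have the original law?*

**Definition 1.1** (NDPP)**.** Let $L\in\mathbb R^{n\times n}$ satisfy $L+L^\top\succeq0$. Its NDPP is the law $\mu(Y)=\det(L_Y)/\det(I+L)$ on subsets of $[n]$. The marginal kernel $K=L(I+L)^{-1}$ satisfies $\Pr[S\subseteq Y]=\det(K_S)$.

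**Definition 1.2** (Sampling oracle without replacement)**.** Such an oracle has two procedures.

- Init$(L,m)$ receives the kernel and the number of queries.
- Query$()$ returns a set $Y_t$ on its $t$-th call, for $t\le m$.

Each $Y_t$ must have law exactly $\mu$, and the sets may be dependent. The oracle *fails* if two of them intersect.

The answer is given by the following quantity.

**Definition 1.3** (Congestion)**.** Let $p_{\max}=\max_iK_{ii}$ and $A=(K-K^\top)/2$. The congestion of $K$ is

$$\chi(K)=\max\Big\{p_{\max},\ \max_{|U|\ge3\text{ odd}}\ \frac{2}{|U|-1}\sum_{\{i,j\}\subseteq U}A_{ij}^2\Big\}.$$

The second term has a simple source. A sample contains the pair $\{i,j\}$ with probability at least $A_{ij}^2$, and an odd set $U$ holds at most $(|U|-1)/2$ disjoint pairs.

### 1.1 Our Results

**Theorem 1.4** (Sharp threshold, informal version of Theorems 5.1 and B.1)**.** *Fix $\eta\in(0,1)$ and $c\ge1$. Let $m$ be sufficiently large and $n\le m^c$.*

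- *If $m\le(1-\eta)/\chi(K)$, there is a polynomial-time oracle that fails with probability at most $m^{-c}$.*
- *If $m\ge(1+\eta)/\chi(K)$, every oracle fails with probability at least $\eta/(2m)$.*

**Corollary 1.5** (The constant $2/3$, informal version of Corollary B.2)**.** *Every NDPP with $p_{\max}\le n^{-\Omega(1)}$ supports $(2/3-o(1))/p_{\max}$ queries without replacement, and $2/3$ cannot be improved. If the nonzero entries of $A$ form a bipartite graph, the constant is $1$.*

**Remark 1.6.** Earlier work suggests two ways to obtain disjoint samples.

The first splits one sample with marginal kernel $mK$ into $m$ random parts (Affandi et al., 2012). This needs $mK$ to be a valid kernel. For symmetric $L$, a single eigenvalue above $1$ already rules out $m=2$.

The second assigns the items independently to $m$ pools and draws one sample inside each pool. A pair lands in a given pool with probability $m^{-2}$, so this needs $A_{ij}^2\lesssim m^{-2}$. On the kernels of Corollary B.2 it stops at $O(p_{\max}^{-1/2})$ samples. Theorem 1.4 gives quadratically more, with the optimal constant for each kernel.

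**Roadmap.** Section 2 reviews related work, and Section 3 fixes notation. Section 4 explains the ideas. Section 5 gives the oracle and its analysis, and Section 6 discusses limitations. The appendix contains the supporting lemmas and the lower bound.

## 2 RELATED WORK

**Disjoint determinantal samples.** Lyons (2003, Section 10) asks about disjoint couplings of determinantal measures with symmetric projection kernels. Affandi et al. (2012) make consecutive DPP samples disjoint when $K\prec I/2$. Poinas (2024) uses nonsymmetric kernels to construct couplings of two DPPs. These works do not determine how many disjoint samples an NDPP admits.

**Sampling inside a random pool.** A projection DPP sample of size $k$ typically fits inside $O(k\log k)$ independent draws (Barthelmé et al., 2023). Anari, Liu and Vuong (2022) show that strongly Rayleigh measures keep small marginals under random restriction. Our Lemma A.2 is a nonsymmetric statement of the same kind. For NDPPs, the independent pools of Anari, Dereziński, Vuong and Yang (2022), as improved by Anari (2026), have size $n^{1/2}\mathrm{poly}(k)$. The pair obstruction in Remark 1.6 appears in the former paper.

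**Matchings and packings.** The odd-set inequalities are due to Edmonds (1965), and our factor $3/2$ is the one in the edge-coloring theorem of Shannon (1949). The closest combinatorial precedent is Kahn and Kayll (1997). They round fractional covers of hypergraphs with bounded edge size, under a condition on triples and a matching-polytope condition on pairs.

Our sets have unbounded size, and we must preserve their entire law. Conditions on pairs do not suffice for this in general. A random line of a projective plane of order $q$ contains each point with probability about $1/q$ and each pair with probability about $1/q^2$, yet any two lines meet.

**Borrowed techniques.** We merge matchings along short alternating paths, following Chekuri et al. (2011). Our concentration lemma is a martingale form of the read-$k$ bound of Gavinsky et al. (2015). Driving several sequential samplers by one Poisson process is in the spirit of Popov and Teixeira (2015).

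## 3 PRELIMINARY

**Notations.** The constants $\eta$ and $c$ are fixed, $m$ is sufficiently large in terms of them, and $n\le m^c$. Put $\ell=\lceil\ln m\rceil$. The notation $\widetilde O$ hides powers of $\ell$, and hidden constants and exponents may depend on $\eta$ and $c$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $m$. Polynomially many such events hold simultaneously w.o.p.

Let $k_i^\top$ be row $i$ of $K$, and put $M_S=\sum_{i\in S}k_ik_i^\top$. Thus $M_{[n]}=K^\top K$.

**Fact 3.1** (Marginal kernels)**.**

1. *$\|Ky\|^2\le\langle y,Ky\rangle$ for all $y$. Hence $\|K\|\le1$, and row $i$ and column $i$ each have squared norm at most $K_{ii}$.*
2. *$\det(K_S)\le p_{\max}^{|S|/2}$, and $A_{ij}^2\le\det(K_{\{i,j\}})\le A_{ij}^2+p_{\max}^2$.*
3. *If $Y\sim\mu$, then $Y\cap S$ is an NDPP on $S$.*
4. *For $z\in[0,\infty)^n$ and $Z=\mathrm{diag}(z)$, the law $\mu^z(Y)\propto\mu(Y)\prod_{i\in Y}z_i$ is an NDPP with marginal kernel $Z^{1/2}L(I+ZL)^{-1}Z^{1/2}$.*

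*Proof.* For (1), write $y=(I+L)w$. Then $Ky=Lw$ and $\langle y,Ky\rangle=\langle w,Lw\rangle+\|Lw\|^2$. The same argument applies to $L^\top$.

For (2), use Hadamard's inequality for the first bound. For the second, $\det(K_{\{i,j\}})-A_{ij}^2$ is a principal minor of $(K+K^\top)/2\succeq0$.

For (3), $I-K=(I+L)^{-1}$ has positive definite symmetric part, so $L'=K_S(I-K_S)^{-1}$ exists. By (1), $\langle(I-K_S)y,K_Sy\rangle\ge0$, which gives $L'+L'^\top\succeq0$. The marginal kernel of $L'$ is $K_S$.

For (4), replace $L$ by $Z^{1/2}LZ^{1/2}$. □

**Fact 3.2** (Matrix Chernoff bound, Tropp, 2012)**.** *Let $X_i$ be independent positive semidefinite matrices of dimension at most $m^c$. Suppose each is deterministic or has norm at most $u$. Put $M=\sum_i\mathbb E X_i$. Then w.o.p.*

$$\tfrac12M-\ell^2uI\preceq\sum_iX_i\preceq2M+\ell^2uI.$$

To obtain this from the usual statement, split the deterministic terms into small pieces, add $\ell^2$ terms $uI$, and conjugate by $(M+\ell^2uI)^{-1/2}$. We also use it in dimension one.

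**Fact 3.3** (Edge coloring, Kahn, 1996; Sanders and Steurer, 2008)**.** *Fix $\zeta>0$ and let $N$ be sufficiently large. Suppose a loopless multigraph has maximum degree at most $(1-\zeta)N$, and every odd set $U$ spans at most $(1-\zeta)N(|U|-1)/2$ edges. Then its edges can be partitioned into $N$ matchings in polynomial time.*

Kahn proves that the chromatic index is asymptotic to its fractional relaxation. Sanders and Steurer give an asymptotically optimal algorithm.

## 4 TECHNIQUE OVERVIEW

Section 4.1 treats a single sample, and Section 4.2 explains how samples share the ground set.

### 4.1 Techniques for One Sample

**From items to clusters.** If we expose a sample item by item, finding one item may force another that has already been given away. We therefore join strongly coupled items in a graph $H$ and expose one component of the sample at a time. Almost all of the mass is on components of size one or two. This is where matchings enter.

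**Adding noise.** Conditioning on an almost singular set can create strong couplings that $H$ does not show. To prevent this, we add a few independent false positives to the sample and leave a sparse random set of items unread. A deterministic inequality (Lemma A.1) then keeps every conditional cluster probability small.

### 4.2 Techniques for Many Samples

**From adaptive to fixed demands.** One sample's demand for a cluster depends on its history. The total demand of a large batch is concentrated, so a fixed Poisson process of *requests* can serve the whole batch with little waste. When requests in a batch overlap, we postpone the decision until all of them are known, and then give the items to at most one sample.

**From edge colorings to exact independence.** The requests of all batches form, apart from rare exceptions, a multigraph that satisfies the odd-set inequalities. We color it and round the coloring to a random matching with short-range dependence. Requests from one batch are usually far apart, so that batch sees exactly independent outcomes. The few exceptions are served from a reserve.

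## 5 NDPP SAMPLING ORACLE WITHOUT REPLACEMENT

Section 5.1 states the theorem and the algorithm. Section 5.2 studies clusters. Sections 5.3 and 5.4 prove correctness, and Section 5.5 bounds the running time.

### 5.1 Main Theorem and Algorithm

We count real arithmetic operations, logarithms, and Bernoulli and Poisson draws at unit cost.

**Theorem 5.1** (Formal version of Theorem 1.4, first part)**.** *For every $\eta\in(0,1)$ and $c\ge1$ there is $m_0$ with the following property. Suppose $m\ge m_0$, $n\le m^c$ and $m\chi(K)\le1-\eta$. Then there is an oracle such that:*

- *Init takes expected time $m^{O(c)}$, and the $t$-th Query takes time $O(1+|Y_t|)$.*
- *Every $Y_t$ has law exactly $\mu$.*
- *$Y_1,\dots,Y_m$ are pairwise disjoint with probability at least $1-m^{-c}$.*

**Parameters.** Set

$$p=\frac1m,\qquad\alpha=\frac1\ell,\qquad\nu=\alpha p,\qquad\epsilon=m^{-1/10},\qquad\tau=m^{-c-3}.$$

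All marginals are at most $p$. We use $Q=\lceil m/b\rceil$ batches of $b=\lceil m^{19/20}\rceil$ samples. Let $N=2^h$ lie in $[\ell^2,2\ell^2)$, and put $\kappa=(1-\eta/4)/N$. Fix the constants $r=\lceil5c+8\rceil$ and $B=\lceil80c+160\rceil$.

**Clusters.** Join distinct items $i,j$ in $H$ if $K_{ij}^2+K_{ji}^2\ge p\epsilon$. By Fact 3.1, all degrees are at most $D=2/\epsilon$. Write $\Gamma(S)$ for $S$ together with its neighbors.

A *cluster* is a nonempty connected set of at most $r$ items. We use the standard bound that an item lies in at most $(eD)^{s-1}$ connected sets of size $s$.

Let $\widehat Y=Y\cup X$, where $Y\sim\mu$ and $X$ independently contains each item with probability $\nu$. For a cluster $C$, define

$$\pi_C=\Pr[C\text{ is a component of }H[\widehat Y]],\qquad\epsilon_C=(\ell^4\epsilon)^{|C|},\qquad\beta_C=(1+\alpha)^2b\,\pi_C+\ell^4\epsilon_C.$$

Since $D\epsilon=2$, every item $v$ satisfies

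$$\sum_{C\ni v}\epsilon_C=\widetilde O(\epsilon).\tag{1}$$

**Algorithm 1** Init

1. For each batch and each cluster $C$, create $\mathrm{Poisson}(\beta_C/\kappa)$ *ordinary requests* for $C$. For each batch and item $v$, create $\mathrm{Poisson}(\epsilon/\kappa)$ *spare requests* for $\{v\}$. All counts are independent.
2. Call two requests adjacent if their sets intersect. A *block* is a connected component of the ordinary requests of one batch.
3. Run Allocate (Lemma 5.4), which *grants* some blocks and some spare requests.
4. For each batch, let $G$ be the set of items in its granted spare requests, and run Batch (Algorithm 2).
5. Store the first $m$ outputs. Query returns them in order.

**Readers.** Each sample is produced by a *reader*, which exposes a copy of $\widehat Y$ by the chain rule. Its state records which items it has read and which of those are present. Given the state, $Y$ has law $\mu^z$, where

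$$z_i=1/\nu\ \text{ if present},\qquad z_i=0\ \text{ if absent},\qquad z_i=1\ \text{ if unread}.\tag{2}$$

A *step at $v$* does nothing if $v$ has been read. Otherwise it reads $v$. If $v$ is present, it explores the component of $v$ in $H[\widehat Y]$ by breadth-first search, reading all neighbors of each present item.

The reader *retires*, and takes no further steps, in either of two cases:

- The search finds $r+1$ present items, at which point it halts.
- After a step, some cluster $C$ of unread items has conditional probability above $\epsilon_C$ of being a component.

For reader $t$, let $\lambda_{tC}$ be the conditional probability that $C$ is a component. We set $\lambda_{tC}=0$ if the reader has retired or has read an item of $C$. Initially $\lambda_{tC}=\pi_C\le\epsilon_C$ by (4) below, so $\lambda_{tC}\le\epsilon_C$ always.

**Steps from marked requests.** Suppose that for each cluster $C\ni v$ the reader has an independent $\mathrm{Poisson}(a_{tC})$ number of *marked* requests, where $a_{tC}\ge(1+\alpha)\lambda_{tC}$. Put $\Lambda=\sum_{C\ni v}\lambda_{tC}$ and $g=-\ln(1-\Lambda)/\Lambda$, with $g=1$ if $\Lambda=0$. By (1), $g\le1+\alpha$.

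The reader keeps each marked request for $C$ with probability $g\lambda_{tC}/a_{tC}$. If any are kept, it picks one uniformly and declares that cluster to be the component of $v$. This selects $C$ with probability

$$(1-e^{-g\Lambda})\,\lambda_{tC}/\Lambda=\lambda_{tC}.\tag{3}$$

If none are kept, it draws from the remaining outcomes of the step with their conditional probabilities. The step therefore has the correct law, and the reader finds a cluster only through a marked request.

**Algorithm 2** Batch

Start $b$ readers, and let the set of processed items be $P=\emptyset$. While some item lies outside $P\cup G$, put the first such item in a queue and run a *round*, consisting of Lines 1–3.

1. While the queue is nonempty, remove an item $v$. Let $\mathcal C_v$ be the clusters that contain $v$ and avoid $P$.
   - (a) A reader is *waiting* if it has received a request in this round. For $C\in\mathcal C_v$, set $a_{tC}=(1+\alpha)\epsilon_C$ if reader $t$ is waiting, and $a_{tC}=(1+\alpha)\lambda_{tC}$ otherwise. Abort if $\sum_ta_{tC}>\beta_C$ for some $C$.
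   - (b) Independently hand each ordinary request for $C\in\mathcal C_v$ to at most one reader, choosing reader $t$ with probability $a_{tC}/\beta_C$.
   - (c) Readers that are now waiting postpone their step at $v$. The others take it with no marked requests.
   - (d) Add $v$ to $P$. Enqueue all new items of the requests seen in (b), including requests handed to nobody. Abort if the round has seen more than $B$ requests.
2. The $s$ requests seen in this round form a block, unless $s=0$. Let reader $t$ hold $s_t$ of them. If the block is granted, choose at most one *winner*, choosing $t$ with probability $(1-(1-\kappa)^{s_t})/(\kappa s)$. Mark the winner's requests independently with probability $\kappa$, conditioned on at least one mark. No other request is marked.
3. Each waiting reader takes its postponed steps in order.

After the last round, put $G'=[n]\setminus P\subseteq G$ and finish as follows.

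4. Restrict the readers' conditional laws of $Y$ to $G'$. If their marginals sum to at most $m^{-1/30}$ at every item, draw the sets $Y_t\cap G'$ by Lemma A.3. Otherwise draw them independently. Complete each $Y_t$ from its conditional law.

To *abort*, mark the pending requests independently with probability $\kappa$, take the postponed steps, and draw each $Y_t$ from its reader's conditional law.

*Proof of Theorem 5.1.* Exactness is Lemma 5.5, and the running time is Lemma 5.9. By Lemma 5.8, the outputs of a batch are disjoint and use only items granted to that batch, except with probability $O(mb\tau)$. By Lemma 5.4, different batches are granted disjoint items, except with probability $O(\tau)$. The total failure probability is $O(Qmb\tau)=O(m^{-c-1})$. □

### 5.2 Structure of Clusters

We first bound the clusters of one sample, and then the total request rates.

**Lemma 5.2.**

1. *With probability at least $1-\tau$, every component of $H[\widehat Y]$ has at most $r$ items.*
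2. *W.o.p., every $j$ satisfies $\sum_{i\in\widehat Y\setminus\Gamma(\{j\})}K_{ji}^2\le\ell^2p\epsilon$.*
3. *W.o.p., $\|M_{\Gamma(\widehat Y)}\|=O(m^{-7/30})$.*

*Proof.* By Fact 3.1(2), every set $C$ satisfies

$$\Pr[C\subseteq\widehat Y]\le(\sqrt p+\nu)^{|C|}\le(2\sqrt p)^{|C|}.\tag{4}$$

So a connected set of size $r+1$ is present with probability at most $n(eD)^r(2\sqrt p)^{r+1}\le\tau$. This proves (1).

For (2), let $u_i=K_{ji}^2/(p\epsilon)$ outside $\Gamma(\{j\})$, and $u_i=0$ inside it. Then $u_i\le1$ and $\sum_iu_i\le1/\epsilon$. Hadamard's inequality gives

$$\mathbb E\prod_{i\in Y}(1+u_i)=\det(I+\mathrm{diag}(u)K)\le\prod_i(1+3pu_i)^{1/2}.$$

Since $2^u\le1+u$ on $[0,1]$, we get $\mathbb E\,2^{\sum_{i\in\widehat Y}u_i}\le\exp((3p/2+\nu)/\epsilon)\le2$. Markov's inequality proves (2).

For (3), apply Lemma A.2 with $J=[n]$, $q=p$ and $\theta=p^{1/3}$. After adding the noise, it couples $\widehat Y$ with a set $F$ such that $\widehat Y\subseteq F$ w.o.p., and $F$ contains items independently with probability at most $2\theta$. On that event,

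$$M_{\Gamma(\widehat Y)}\preceq\sum_{i\in F}M_{\Gamma(\{i\})}.$$

Each summand has norm at most $(D+1)p$, and the mean of the sum is at most $2\theta(D+1)I$. Fact 3.2 bounds the norm by $O(D\theta)=O(m^{-7/30})$. □

Let $x_C=Q\beta_C$ if $|C|\ge2$, and $x_C=Q(\beta_C+\epsilon)$ if $|C|=1$. The total number of requests for $C$ is $\mathrm{Poisson}(x_C/\kappa)$.

**Lemma 5.3.** *For every item $v$ and every odd set $U$ with $|U|\ge3$,*

$$\sum_{C\ni v}x_C\le1-\frac\eta2,\qquad\sum_{C\subseteq U,\,|C|=2}x_C\le\Big(1-\frac\eta2\Big)\frac{|U|-1}2,\qquad\sum_{C\ni v,\,|C|\ge3}x_C=\widetilde O(m^{-1/20}).$$

*Proof.* We have $(1+\alpha)^2Qb=(1+o(1))m$. By (1), the terms of $x_C$ that do not involve $\pi_C$ contribute $\widetilde O(Q\epsilon)=\widetilde O(m^{-1/20})$ per item.

The first bound follows from $\sum_{C\ni v}\pi_C\le K_{vv}+\nu$ and $mK_{vv}\le1-\eta$.

For the second, Fact 3.1(2) gives $\pi_{\{i,j\}}\le A_{ij}^2+4p^2$. At most $D|U|$ edges of $H$ lie in $U$, so the sum is at most

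$$(1+o(1))\,m\sum_{\{i,j\}\subseteq U}A_{ij}^2+o(1)\,|U|.$$

Now use $m\chi(K)\le1-\eta$.

For the third, (4) gives $m\sum_{C\ni v,|C|\ge3}\pi_C=O(mD^2p^{3/2})=O(m^{-3/10})$. □

In particular, $\sum_{C\ni v}\beta_C\le1/Q=O(m^{-1/20})$.

### 5.3 Correctness of Allocate

The next lemma separates the batches while keeping the grants within each batch exactly independent.

**Lemma 5.4.** *There is a polynomial-time procedure Allocate with the following properties.*

1. *Given all requests, the blocks and spare requests of any one batch are granted independently. A block of $s$ requests is granted with probability $\min\{1,\kappa s\}$, and a spare request with probability $\kappa$.*
2. *With probability $1-O(\tau)$, every block has at most $B$ requests, and no item is granted to two batches.*

*Proof.* We first identify some likely properties of the requests. If any of them fails, Allocate simply draws all grants independently as in (1).

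*Coloring.* We have $(1-\eta/2)/\kappa\le(1-\eta/4)N$. By Lemma 5.3 and Poisson tail bounds, w.o.p. each item lies in at most $(1-\eta/8)N$ requests. Likewise, w.o.p. each odd set $U$ spans at most $(1-\eta/8)N(|U|-1)/2$ requests of size two. Indeed, a given $U$ fails with probability $e^{-\Omega(N|U|)}$, there are at most $n^{|U|}$ sets of its size, and $N\ge\ell^2$.

Fact 3.3 partitions the requests of size two into $N$ matchings. Add each singleton request to a matching that misses its item.

Apply Lemma A.5 with $\zeta=\eta/12$. It gives a random matching $\mathcal M$ that contains each request of size at most two with a known probability, which is at least $(1-\zeta)/N$. Membership depends only on independent variables within distance $R=O(h^3)$. Distances are measured in the adjacency graph of all requests, and we may take $R\ge B$.

*Nearby requests of one batch.* This graph has degree at most $rN$. A ball of radius $2R+1$ therefore has $\exp(O(h^4))=m^{o(1)}$ requests.

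Given the requests without their batch labels, the labels are independent and uniform on $[Q]$. Expose the labels in a ball one by one. Each repeats an earlier label with probability at most $m^{-1/20+o(1)}$. Hence the probability that some ball has more than $B/2$ repeats is at most $m^{c-B/40+o(1)}\le\tau$. Outside this event, each ball has at most $B$ requests that share a label with another request in the ball.

By Lemma 5.3, with probability $1-O(\tau)$ each item also lies in at most $B$ requests of size at least three.

A *group* is a connected component of all requests of one batch, ordinary and spare. Each group has at most $B$ requests, since otherwise some ball would contain $B+1$ with the same label.

Call a group *plain* if it is a single request of size at most two, with no other request of its batch within distance $2R$. By the two bounds above, each item lies in at most $2B$ groups that are not plain. Give these groups distinct slots in $[2B]$ at that item.

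*Granting.* Each item independently chooses "main" with probability $1-\zeta$, and otherwise chooses a uniform slot. Define availability as follows.

- A plain group is *available* if it lies in $\mathcal M$ and all its items chose "main". This has probability at least $(1-\zeta)^3/N\ge\kappa$.
- Any other group is *available* if all its items chose its slots. This has probability at least $(\zeta/2B)^{rB}$, a constant, which exceeds $\kappa B$.

Available groups are pairwise disjoint. Within one batch, groups have disjoint items, and plain groups have disjoint balls of radius $R$. So the groups of one batch are available independently.

A group of $s$ requests splits into blocks and spare requests. If these are granted independently as in (1), the probability that any is granted is at most $\kappa s$. This is at most the known probability that the group is available. We can therefore realize that independent law, using fresh randomness for each group, so that nothing is granted unless the group is available. Both properties follow. □

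Consequently, within one batch, $G$ contains items independently with probability $1-e^{-\epsilon}$. It is independent of the ordinary requests and their grants.

### 5.4 Correctness of Batch

Fix a batch. We prove exactness, then rule out aborts and retirements, and finally prove disjointness.

Throughout, we expose $G$ first. We expose each ordinary request when Line 1(b) reaches it, and each grant in Line 2. Each cluster is examined at most once. By Poisson splitting, the numbers of requests handed to the readers in Line 1(b) are conditionally independent $\mathrm{Poisson}(a_{tC}/\kappa)$ variables.

**Lemma 5.5** (Exactness)**.** *Every output $Y_t$ has law $\mu$.*

*Proof.* Condition on everything before Line 2. Reader $t$ wins with probability $1-(1-\kappa)^{s_t}$, so its requests are marked independently with probability $\kappa$. The same holds after an abort.

Nothing in Line 1 depends on the marks of the current round. For this one reader, we may therefore expose each mark as soon as the request arrives, and take each postponed step at once.

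In that order of exposure, the reader has independent $\mathrm{Poisson}(a_{tC})$ marked requests at each step. Also $a_{tC}\ge(1+\alpha)\lambda_{tC}$, because $\lambda_{tC}\le\epsilon_C$. Clusters meeting $P$ need no requests, since they have $\lambda_{tC}=0$. By (3), each step has the correct law given the entire past.

Thus the reader's conditional law of $(Y,X)$ is a martingale. The output is drawn from its final value, so it has law $\mu$. □

By also drawing $X_t$ from the final conditional law, we obtain a copy $\widehat Y_t$ of $\widehat Y$ that agrees with everything reader $t$ has read.

**Lemma 5.6** (Demand)**.** *W.o.p., Line 1(a) never aborts, and $\sum_t\lambda_{tC}\le\beta_C$ for every cluster whenever Line 4 is reached.*

*Proof.* Fix $C$. Within Lines 1(b) and 1(c), expose the readers' draws one reader at a time, and then the requests handed to nobody. Treat Lines 2 and 3 as a single draw. Stop at an abort.

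Let $\xi_t$ be the conditional expectation of the value that $\lambda_{tC}$ would have if reader $t$ now took its postponed steps. For a reader that is not waiting, $\xi_t=\lambda_{tC}$.

In the order of exposure used in Lemma 5.5, $\lambda_{tC}$ is a martingale multiplied by a nonincreasing indicator. Its conditional expectation $\xi_t$ is therefore a supermartingale. It starts at $\pi_C$ and stays in $[0,\epsilon_C]$.

Each draw in Line 1 changes at most one $\xi_t$. The draw in Lines 2 and 3 changes only those of the waiting readers. There are at most $B$ of these, and they are known before the draw. Lemma A.4, applied to $\xi_t/\epsilon_C$ with $x=\ell^2$, shows that w.o.p., at all times,

$$\sum_t\xi_t\le(1+\alpha)(b\pi_C+B\ell^3\epsilon_C).$$

Hence $\sum_t\xi_t\le\beta_C$, and

$$\sum_ta_{tC}\le(1+\alpha)\Big(\sum_t\xi_t+B\epsilon_C\Big)\le(1+\alpha)^2b\pi_C+O(\ell^3\epsilon_C)\le\beta_C.$$

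Take a union bound over the polynomially many clusters. □

**Lemma 5.7** (Retirement)**.** *A given reader retires with probability $O(\tau)$.*

*Proof.* Assume the conclusions of Lemma 5.2 for $\widehat Y_t$. Then no search finds $r+1$ present items, so only the second reason for retirement remains.

Let $W$ be the set of items in the batch's ordinary requests. Fact 3.2 gives, w.o.p.,

$$M_G\succeq\tfrac\epsilon4K^\top K-\ell^2pI.$$

Now condition on $G$. We have $M_{G\cap W}\preceq\sum_C\mathbf 1[C\text{ has an ordinary request}]\,M_{G\cap C}$. The summands are independent and have norm at most $rp$. Their total mean is at most $\widetilde O(m^{-1/20})M_G$. Thus, w.o.p.,

$$M_{G\cap W}\preceq\tfrac12M_G+\ell^2rpI.$$

The reader never reads an item of $G\setminus(W\cup\Gamma(\widehat Y_t))$. So after every step, the weights (2) satisfy

$$K^\top ZK\succeq M_G-M_{G\cap W}-M_{\Gamma(\widehat Y_t)}\succeq\tfrac\epsilon8K^\top K-\delta I,\qquad\delta=O(m^{-7/30}).$$

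We apply Lemma A.1 with $\gamma=\epsilon/8$ and $\bar z=1/\nu$. An unread item $j$ has no neighbor among the items found present. Lemma 5.2(2) therefore gives

$$\sum_iz_iK_{ji}^2\le p+\nu^{-1}\ell^2p\epsilon=O(\ell^3\epsilon).$$

The other terms of the quantity $s_j$ in Lemma A.1 total $O(p/\epsilon+\ell\delta/\epsilon)=o(\epsilon)$. Also $|K_{ij}|\le\sqrt p\le\epsilon$. So every entry of the conditional marginal kernel between unread items is $O(\ell^3\epsilon)$.

The noise on unread items is still independent. A cluster $C$ of unread items is therefore contained in $\widehat Y_t$ with conditional probability at most

$$\sum_{S\subseteq C}|S|!\,\big(O(\ell^3\epsilon)\big)^{|S|}\nu^{|C\setminus S|}=O\big((\ell^3\epsilon)^{|C|}\big)\le\epsilon_C.$$

Hence the reader does not retire. □

**Lemma 5.8** (Disjointness)**.** *Except with probability $O(mb\tau)$, the outputs of Batch are pairwise disjoint and use only items granted to the batch.*

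*Proof.* By Lemmas 5.4, 5.6 and 5.7, there is no abort and no retirement except with probability $O(b\tau)$. Assume this.

Every reader has read all of $P$. Hence $Y_t\cap P$ is covered by the clusters that reader $t$ found. Each of these comes from a marked request, so it lies in a granted block that $t$ won. Distinct blocks have disjoint items, and each has at most one winner. The sets $Y_t\cap P$ are therefore disjoint.

All items of $G'\subseteq G$ are granted to the batch. At $j\in G'$, the conditional marginals sum to at most

$$\sum_{C\ni j}\sum_t\lambda_{tC}+\sum_t\Pr[H[\widehat Y_t]\text{ has a component larger than }r\mid\text{state of reader }t].$$

The first term is $O(m^{-1/20})$ by Lemmas 5.3 and 5.6. The second does not depend on $j$ and has expectation at most $b\tau$. It exceeds $1/m$ with probability at most $mb\tau$. So Line 4 uses Lemma A.3, which applies by Fact 3.1(3) and makes the sets $Y_t\cap G'$ disjoint w.o.p. □

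### 5.5 Running Time

**Lemma 5.9.** *Init takes expected time $m^{O(c)}$, and Query takes time $O(1+|Y_t|)$.*

*Proof.* There are $m^{O(c)}$ clusters, and the expected number of requests is at most $n/\kappa$. The outcome of a reader's step is determined by the at most $r+1$ present items it finds, so a step has $m^{O(c)}$ outcomes.

A state with $u$ present items and $u'$ absent items has probability

$$\nu^u(1-\nu)^{u'}\,\frac{\det(I+ZL)}{\det(I+L)}.$$

Thus all step probabilities, and all $\pi_C$ and $\lambda_{tC}$, are explicit ratios of determinants. There are at most $nQb$ steps. Allocate, Lemma A.3 and the final chain-rule draws take polynomial time. Query reads a stored set. □

## 6 DISCUSSION

An NDPP can have interactions among arbitrarily many items, but its threshold for sampling without replacement depends only on single items and pairs. Positive correlations cost at most one third of the ceiling $1/p_{\max}$, and they cost nothing unless they form odd cycles.

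The result has three limitations. It needs $m\ge n^{\Omega(1)}$. The constant $m_0$ is very large, and we have not tried to reduce it. The oracle also does all its work in Init, at a polynomial cost well above that of the tree-based oracles that sample with replacement. We do not know whether the same threshold holds for polylogarithmic $m$, or whether it can be reached with preprocessing time nearly linear in $n$ for low-rank kernels.

## References

R. H. Affandi, A. Kulesza, and E. B. Fox. Markov determinantal point processes. In *UAI*, 2012.

N. Anari. Gårding's theorem for posynomials. arXiv:2607.09168, 2026.

N. Anari, M. Dereziński, T.-D. Vuong, and E. Yang. Domain sparsification of discrete distributions using entropic independence. In *ITCS*, 2022.

N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In *FOCS*, 2022.

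S. Barthelmé, N. Tremblay, and P.-O. Amblard. A faster sampler for discrete determinantal point processes. In *AISTATS*, 2023.

C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 1965.

M. Gartrell, V.-E. Brunel, E. Dohmatob, and S. Krichene. Learning nonsymmetric determinantal point processes. In *NeurIPS*, 2019.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47, 2015.

J. Gillenwater, A. Kulesza, Z. Mariet, and S. Vassilvitskii. A tree-based method for fast repeated sampling of determinantal point processes. In *ICML*, 2019.

I. Han, M. Gartrell, J. Gillenwater, E. Dohmatob, and A. Karbasi. Scalable sampling for nonsymmetric determinantal point processes. In *ICLR*, 2022.

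J. Kahn. Asymptotics of the chromatic index for multigraphs. *J. Combin. Theory Ser. B*, 68, 1996.

J. Kahn and P. M. Kayll. Fractional v. integral covers in hypergraphs of bounded edge size. *J. Combin. Theory Ser. A*, 78, 1997.

R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.

A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv:2406.03360, 2024.

S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*, 17, 2015.

P. Sanders and D. Steurer. An asymptotic approximation scheme for multigraph edge coloring. *ACM Trans. Algorithms*, 4, 2008.

C. E. Shannon. A theorem on coloring the lines of a network. *J. Math. Phys.*, 28, 1949.

Z. Song, J. Yin, L. Zhang, and R. Zhang. Fast dynamic sampling for determinantal point processes. In *AISTATS*, 2024.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

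# Appendix

**Roadmap.** Section A proves the five lemmas used in Section 5. Section B proves the lower bound and the corollary.

## A BASIC TOOLS

The first lemma controls the marginal kernel after reweighting.

**Lemma A.1** (Reweighting)**.** *Let $0\le z_i\le\bar z$ for all $i$. Suppose $K^\top ZK\succeq\gamma K^\top K-\delta I$, where $0<\gamma\le1$ and $0\le4\delta\le\gamma$. Put $T=L(I+ZL)^{-1}$ and*

$$s_j=\sum_iz_iK_{ji}^2+\frac{1+\delta\bar z}{\gamma}K_{jj}+\delta.$$

*Then $|T_{ij}-K_{ij}|\le20\sqrt{s_is_j}$ for all $i,j$.*

*Proof.* Let $w=(I+ZL)^{-1}e_j$ and $x=Lw=Te_j$. Then $w=e_j-Zx$ and $x=K(w+x)$. Put $E=x^\top Zx$. Since $\langle w,Lw\rangle\ge0$, we have $E\le x_j$. Also $\|w\|^2\le2+2\bar zE$.

Applying the hypothesis to $w+x$ gives $\gamma\|x\|^2\le E+2\delta\|w\|^2+2\delta\|x\|^2$. Hence

$$\|x\|^2\le\frac{8(1+\delta\bar z)}{\gamma}(E+\delta).$$

Now $x_i=K_{ij}+\langle k_i,x\rangle-\langle k_i,Zx\rangle$. By Cauchy–Schwarz,

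$$|x_i-K_{ij}|\le\sqrt{K_{ii}}\,\|x\|+\Big(E\sum_lz_lK_{il}^2\Big)^{1/2}\le4\sqrt{s_i(E+\delta)}.\tag{5}$$

Taking $i=j$ and using $E\le x_j$ gives $E+\delta\le s_j+4\sqrt{s_j(E+\delta)}$. Thus $E+\delta\le25s_j$. Substitute this into (5). □

**Lemma A.2** (Random restriction)**.** *Let $\theta\le m^{-c'}$ for a constant $c'>0$. Suppose every item of $J\subseteq[n]$ has marginal at most $q\le\theta^3$. Let $F$ contain all items outside $J$, and each item of $J$ independently with probability $\theta$.*

*From $F$ one can compute in polynomial time an NDPP $\mu_F$ with $\mathbb E\mu_F=\mu$. W.o.p., $\mu_F$ is supported on subsets of $F$, and all its marginals are $O(p_{\max}+\ell^2q/\theta^2)$.*

*Proof.* Start with $z=\mathbf 1$ and process the items of $J$ in a fixed order. Let $\pi$ be the marginal of the next item $j$ under $\mu^z$. If $\pi>\theta/2$, stop. Otherwise set

$$z_j=0\ \text{ if }j\notin F,\qquad z_j=\frac{1-\pi}{\theta-\pi}\in\Big[\frac1\theta,\frac2\theta\Big]\ \text{ if }j\in F.$$

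The new marginal of $j$ is $0$ or $\pi/\theta$, so its mean is $\pi$. The laws conditioned on the presence or absence of $j$ do not change. Thus $\mu^z$ is a martingale. Let $\mu_F$ be its final value.

For a fixed prefix of $J$, let $\hat z_i=\mathbf 1[i\in F]/\theta$ on the prefix, and $\hat z_i=1$ elsewhere. Once that prefix has been processed, $\hat z\le z\le2\hat z$.

Put $\delta=\ell^2q/\theta$. For $i\in J$, both $\|k_i\|^2$ and $K_{ji}^2$ are at most $q$. By Fact 3.2, w.o.p. all prefixes and all $j$ satisfy

$$K^\top\mathrm{diag}(\hat z)K\succeq\tfrac12K^\top K-\delta I,\qquad\sum_i\hat z_iK_{ji}^2\le2K_{jj}+\delta.$$

Apply Lemma A.1 with $\gamma=1/2$ and $\bar z=2/\theta$, noting that $\delta\bar z\le2\ell^2\theta\le1$. The marginal of $j$ is $z_jT_{jj}=O(z_j(K_{jj}+\delta))$.

For an unprocessed $j\in J$, this is $O(\ell^2\theta^2)<\theta/2$, so the procedure does not stop early. At the end, the same estimate gives the claimed bound. □

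**Lemma A.3** (Small total load)**.** *Consider at most $m$ NDPPs on at most $m^c$ items. Suppose their marginals sum to at most $\rho=m^{-1/30}$ at each item. Then one can draw an exact sample from each, in polynomial time, so that the samples are pairwise disjoint w.o.p.*

*Proof.* Put $\theta=\rho^{1/20}=m^{-1/600}$ and $q=\rho\theta^2$. To each NDPP independently, apply Lemma A.2 a total of $600$ times. Each time, let $J$ be the items whose current marginal is at most $q$. W.o.p., all marginals remain $\widetilde O(\rho)$.

Say that process $t$ *retains* $j$ if $j$ lies in all of its sets $F$. Let $p_{tj}$ be the original marginal. The current marginal is a nonnegative martingale, so it ever exceeds $q$ with probability at most $p_{tj}/q$. If it never does, retaining $j$ requires $600$ successes of probability $\theta$ each. Thus $t$ retains $j$ with probability at most $p_{tj}/q+1/m$.

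The expected number of processes that retain $j$ is at most $\theta^{-2}+1$. By independence, w.o.p. this number is at most $u=\lceil\theta^{-3}\rceil$ for every $j$.

Give the processes that retain $j$ distinct slots in $[u]$, and give the other processes arbitrary slots. Let each item independently choose a uniform slot. Let $F_t$ be the set of items that chose the slot of process $t$.

Apply Lemma A.2 once more to each process, using $F_t$, with every item in $J$ and with $1/u$ in place of $\theta$. Its hypothesis holds because $\widetilde O(\rho)\le u^{-3}$. W.o.p., the resulting laws use disjoint sets of items. Sample from each.

If one of the likely events above fails, sample from the current laws. Every operation preserves each law in expectation, so the samples are exact. □

**Lemma A.4** (Concentration)**.** *Let $\xi_1,\dots,\xi_b$ be $[0,1]$-valued supermartingales in a common filtration. Suppose that at each step, all those that change belong to a set of at most $B$ indices known before the step. For $\alpha,x>0$, with probability at least $1-e^{-x}$, at all times*

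$$\sum_t\xi_t\le(1+\alpha)\Big(\sum_t\xi_t(0)+\frac{Bx}\alpha\Big).$$

*Proof.* By Hölder's inequality, $\Phi=\prod_t(1+\alpha\xi_t)^{1/B}$ is a supermartingale. It therefore stays below $e^x\Phi(0)$ with probability at least $1-e^{-x}$. Take logarithms and use $\alpha\xi/(1+\alpha)\le\ln(1+\alpha\xi)\le\alpha\xi$. □

In the last lemma, a *matching* is a family of pairwise disjoint requests of size one or two.

**Lemma A.5** (Local rounding)**.** *Fix $\zeta\in(0,1)$. Suppose a family of requests is partitioned into $N=2^h$ matchings. In polynomial time one can draw a matching that contains each request with probability exactly $(1-\zeta/h)^h/N\ge(1-\zeta)/N$. Membership of a request is a function of independent variables attached to the requests within distance $O(h^3)$ of it.*

*Proof.* Merge the matchings in pairs, over $h$ levels. Put $\sigma=\zeta/(2h)$ and $u=\lceil\sigma^{-2}\rceil$.

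The adjacency graph of two matchings consists of paths and cycles that alternate between them. Delete each request independently with probability $\sigma$. Then discard every remaining component with more than $2u$ requests. A given request is lost with probability at most $\sigma+2(1-\sigma)^u\le2\sigma$.

In each surviving component, keep the requests of one of the two matchings. Choose which by a fair coin attached to the component's first request in a fixed order. The result is a matching.

Given the two input matchings, each request is kept with probability at least $(1-2\sigma)/2$. This probability depends only on its path or cycle within distance $2u+1$, and it can be computed by listing the possible components. Discard the request with a further independent coin so that the probability is exactly $(1-2\sigma)/2$.

After $h$ levels the probability is as claimed. Each level ad
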